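\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newenvironment{proof}{\noindent {\bf Proof. }}{\hfill $\Box$ \par\medskip}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{An elementary proof of the primal-dual exactness conditions
for the Shor relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Locatelli's theorem that the Shor relaxation of a
diagonal QCQP is exact when certain primal-dual systems have no solution.
If the relaxation has a gap, we maximize the product of the slacks over a
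level set. The maximizer and the ratios of its slacks solve one of the
systems. The proof only needs the existence of a maximum on a compact set and
first derivatives. It uses no KKT, duality or separation theorem, and no
limiting or perturbation argument. The dual conditions, and the refined
conditions for ball, reverse ball and linear constraints, are also recovered.
\end{abstract}

\section{Introduction}
The Shor relaxation \cite{Shor87} gives a lower bound for a Quadratically
Constrained Quadratic Programming (QCQP) problem, and many papers ask when the
bound is tight. The classical case is that of one constraint
\cite{Fradkov79}. For simultaneously diagonalizable Hessians, conic quadratic
relaxations are studied in \cite{BenTal14}, and in \cite{Locatelli16} their
KKT systems are applied to trust region problems with linear constraints.
Conditions allowing any number of quadratic constraints are obtained from sign
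patterns in \cite{Kim03,Sojoudi14}, from semidefinite duality in
\cite{BurerYe20}, and from the faces of the set of convex Lagrange multipliers
in \cite{Wang22,Wang20}; see \cite{Karzan21} for a survey. More recently, in
\cite{Kojima26a,Kojima26b} exactness for separable and sparse problems has
been deduced from exactness for their subproblems.

\medskip\noindent
Our subject is the main result of \cite{Locatelli}, the primal-dual exactness
condition for diagonal QCQPs. With $N=\{1,\ldots,n\}$, $M=\{1,\ldots,m\}$ and
diagonal matrices $\mathbf{D}$ and $\mathbf{A}^i$, the problem is
\begin{equation}
\label{eq:qp}
\begin{array}{lll}
c^\star=\min & \x^\top\mathbf{D}\x+2\mathbf{c}^\top\x & \\[4pt]
& \x^\top\mathbf{A}^i\x+2\mathbf{a}_i^\top\x\leq b_i & i\in M,
\end{array}
\end{equation}
and its Shor relaxation is
\begin{equation}
\label{eq:shor}
\begin{array}{lll}
v^\star=\min & \mathbf{D}\bullet\X+2\mathbf{c}^\top\x & \\[4pt]
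& \mathbf{A}^i\bullet\X+2\mathbf{a}_i^\top\x\leq b_i & i\in M \\[4pt]
& \X-\x\x^\top\succeq\mathbf{O}. &
\end{array}
\end{equation}
Always $v^\star\leq c^\star$, and the relaxation is called {\em exact} if
equality holds. We work throughout under the hypotheses of
\cite{BurerYe20,Locatelli}.
\begin{assum}
\label{ass:1}
Problem (\ref{eq:qp}) is feasible; some $\bar{\mathbf{y}}\geq\mathbf{0}$
satisfies $\sum_{i\in M}\bar y_i\mathbf{A}^i\succ\mathbf{O}$; and the feasible
region of (\ref{eq:shor}) has an interior point $(\bar{\X},\bar{\x})$.
\end{assum}
Constraints with identically zero left-hand side play no role and are
discarded. Thus $(\bar{\X},\bar{\x})$ satisfies every constraint $i\in M$
strictly.

To state the known conditions, let
$$
\nu_j(\bmu)=D_{jj}+\sum_{i\in M}\mu_iA^i_{jj},\qquad
\beta_j(\bmu)=c_j+\sum_{i\in M}\mu_ia_{ij},\qquad j\in N.
$$
Burer and Ye \cite{BurerYe20} prove exactness when all the polyhedra
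\begin{equation}
\label{eq:P}
P_k=\{\bmu\geq\mathbf{0}\ :\ \nu_k(\bmu)=\beta_k(\bmu)=0,\ \
\nu_j(\bmu)\geq0\ \ \forall j\in N\},\qquad k\in N,
\end{equation}
are empty. Locatelli \cite{Locatelli} improves this dual condition in two
ways. First, he groups the variables. Let $N_h$, $h\in H$, be a partition of
$N$ such that, for every $i\in M$, the entry $A^i_{jj}$ is the same for all
$j$ in a class. Let $j_h$ minimize $D_{jj}$ over $N_h$, and let
$d_h^*=D_{j_hj_h}$. Then
\begin{equation}
\label{eq:order}
\nu_j(\bmu)-\nu_{j_h}(\bmu)=D_{jj}-d_h^*\geq0,\qquad j\in N_h.
\end{equation}
Second, he adds primal variables. For $h\in H$, let $S_h$ be the set of
triples $(\bmu,\x,\z)$ such that
\begin{subequations}
\label{eq:S}
\begin{align}
\nu_{j_h}(\bmu)=0,\quad \beta_{j_h}(\bmu)=0 & \label{eq:Sa}\\
\nu_j(\bmu)\geq0 &\qquad j\in N \label{eq:Sb}\\
\nu_j(\bmu)x_j=-\beta_j(\bmu),\quad \nu_j(\bmu)z_j=-\beta_j(\bmu)x_j
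 &\qquad j\in N \label{eq:Sc}\\
\textstyle\sum_{j\in N}(A^i_{jj}z_j+2a_{ij}x_j)\leq b_i
 &\qquad i\in M \label{eq:Sd}\\
x_j^2\leq z_j,\quad \mu_i\geq0 &\qquad j\in N,\ i\in M. \label{eq:Se}
\end{align}
\end{subequations}
His {\em primal-dual condition} says that the relaxation is exact if every
$S_h$ is empty. In \cite{Locatelli} the minimizers $j_h$ are assumed unique.
In that case (\ref{eq:order}) gives $\nu_j(\bmu)>0$ for every index $j$ which
is not one of these minimizers, so (\ref{eq:Sc}) reads
$x_j=-\beta_j(\bmu)/\nu_j(\bmu)$ and $z_j=x_j^2$. Substituting these values
turns (\ref{eq:S}) into system (12) of that paper. We do not substitute, and
so we can allow ties, with any choice of $j_h$.

The proof in \cite{Locatelli}, the only one we know, replaces (\ref{eq:shor})
by an equivalent convex quadratic problem and applies the KKT theorem at an
optimal solution. The multipliers thus come from convex duality, as they do in
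\cite{BurerYe20,Wang22,Wang20}. Ties are left to a perturbation argument.

Our observation is that (\ref{eq:S}) contains no complementarity between
$\bmu$ and the constraints (\ref{eq:Sd}). So there is no need to look at an
optimal solution. We can use a point at which all these constraints are slack,
and there the multipliers are given by a formula. The point is a center in the
sense of Huard \cite{Huard67}, or analytic center
\cite{Sonnevend86,Renegar88}. That reciprocal slacks act as multipliers is a
standard fact about barrier methods \cite{Fiacco68}. What we add is that a
single such center already proves the theorem.

\medskip\noindent
Section \ref{sec:level} records three properties of a level set, and Section
\ref{sec:suff} opens with the proof of the primal-dual condition. The whole
argument consists of Proposition \ref{prop:K} and Theorem \ref{thm:main}. The
rest of Section \ref{sec:suff} recovers the dual, sign-definiteness and
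$|H|=1$ conditions of \cite{Locatelli}. Section \ref{sec:further} shows that
complementarity can be restored when it is wanted.

\section{A level set of the relaxation}
\label{sec:level}
Suppose that $v^\star<c^\star$ and fix $b_0\in(v^\star,c^\star)$. We treat the
objective as one more constraint, by setting $\mathbf{A}^0=\mathbf{D}$,
$\mathbf{a}_0=\mathbf{c}$ and $M_0=M\cup\{0\}$. Define the slacks
$$
r_i(\x,\z)=b_i-\sum_{j\in N}(A^i_{jj}z_j+2a_{ij}x_j),\qquad i\in M_0,
$$
and the set
$$
K=\{(\x,\z)\ :\ x_j^2\leq z_j\ \ \forall j\in N,\quad
r_i(\x,\z)\geq0\ \ \forall i\in M_0\}.
$$
\begin{prop}
\label{prop:K}
The set $K$ has the following properties:
\begin{enumerate}[(i)]
\item it is compact;
\item at one of its points all the slacks $r_i$, $i\in M_0$, are positive;
\item each of its points satisfies $z_k>x_k^2$ for some $k\in N$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) The set is closed. Adding the inequalities $r_i\geq0$, $i\in M$, with
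weights $\bar y_i$ gives an inequality
$\sum_j(\alpha_jz_j+2g_jx_j)\leq\delta$ with all $\alpha_j>0$. Since
$z_j\geq x_j^2$, this bounds $\x$, and then $\z$.

(ii) Take a feasible point of (\ref{eq:shor}) with value below $b_0$ and move
it slightly towards $(\bar{\X},\bar{\x})$. For the resulting point $(\X,\x)$,
set $z_j=X_{jj}$.

(iii) Otherwise $\x$ is feasible for (\ref{eq:qp}) with value at most
$b_0<c^\star$.
\end{proof}

\section{Proof of the exactness conditions}
\label{sec:suff}
We can now prove the primal-dual condition.
\begin{thm}
\label{thm:main}
If $S_h=\emptyset$ for every $h\in H$, then the Shor relaxation is exact.
\end{thm}
\begin{proof}
Suppose that $v^\star<c^\star$. By Proposition \ref{prop:K}(i), the product
$\Phi=r_0r_1\cdots r_m$ attains its maximum over $K$ at some point $(\x,\z)$.
By (ii), all the slacks are positive there. Set
\begin{equation}
\label{eq:mu}
\mu_i=\frac{r_0(\x,\z)}{r_i(\x,\z)}>0,\qquad i\in M.
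\end{equation}
Then (\ref{eq:Sd}) and (\ref{eq:Se}) hold, and at $(\x,\z)$ the product rule
gives
$$
\frac{\partial\Phi}{\partial z_j}=-\frac{\Phi}{r_0}\,\nu_j(\bmu),\qquad
\frac{\partial\Phi}{\partial x_j}=-\frac{2\Phi}{r_0}\,\beta_j(\bmu).
$$
Since the slacks are positive, any small change of $(x_j,z_j)$ which preserves
$x_j^2\leq z_j$ stays in $K$, and so cannot increase $\Phi$.
\begin{itemize}
\item We may increase $z_j$. Hence $\nu_j(\bmu)\geq0$.
\item If $z_j>x_j^2$, we may also decrease $z_j$. Hence
$\nu_j(\bmu)(z_j-x_j^2)=0$.
\item We may move to $(x_j+t,\,z_j+2x_jt+t^2)$, with $t$ of either sign,
because this leaves $z_j-x_j^2$ unchanged. Hence
$\beta_j(\bmu)+\nu_j(\bmu)x_j=0$.
\end{itemize}
These relations give (\ref{eq:Sb}) and (\ref{eq:Sc}). By (iii), $z_k>x_k^2$
for some $k$, so $\nu_k(\bmu)=0$. If $N_h$ is the class of $k$, then
(\ref{eq:order}) yields $0\leq\nu_{j_h}(\bmu)\leq\nu_k(\bmu)=0$, and
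(\ref{eq:Sc}) yields $\beta_{j_h}(\bmu)=0$. This is (\ref{eq:Sa}). Therefore
$(\bmu,\x,\z)\in S_h$, a contradiction.
\end{proof}

The next example illustrates the construction. It also shows that the interior
point, which was used only in Proposition \ref{prop:K}(ii), is indispensable.
\begin{exam}
Minimize $-x_1^2$ subject to $x_1^2\leq4$, $x_1\leq1$ and $-x_1\leq1$. Here
$v^\star=-4$ and $c^\star=-1$. For $b_0=-2$ we have
$$
\Phi=(z_1-2)(4-z_1)(1-x_1)(1+x_1),
$$
whose maximum over $K$ is at $x_1=0$, $z_1=3$. Formula (\ref{eq:mu}) gives
$\bmu=(1,1,1)$, and indeed $\nu_1(\bmu)=\beta_1(\bmu)=0$.

Now add the term $2x_2$ to the objective, and add the constraint
$x_2^2\leq0$. The gap is unchanged and only the last part of Assumption
\ref{ass:1} fails. But (\ref{eq:Sd}) and (\ref{eq:Se}) force $x_2=0$, while
$\beta_2(\bmu)=1$. Thus (\ref{eq:Sc}) cannot hold, and every $S_h$ is empty.
\end{exam}

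\subsection{The dual and the sign-definite cases}
The following is Theorem 3.2 of \cite{Locatelli}, including the ties and zero
coefficients which are handled there by perturbation. When the classes are
singletons, its two parts are the conditions of \cite{BurerYe20} and
\cite{Sojoudi14}. For the second part we use the familiar rounding by square
roots, as in \cite{Kim03}.
\begin{thm}
\label{thm:dual}
Each of the following implies that the Shor relaxation is exact:
\begin{enumerate}[(a)]
\item $P_{j_h}=\emptyset$ for every $h\in H$;
\item for every $h\in H$, the numbers $c_{j_h}$ and $a_{ij_h}$, $i\in M$, are
all nonnegative or all nonpositive.
\end{enumerate}
\end{thm}
\begin{proof}
(a) If $(\bmu,\x,\z)\in S_h$, then $\bmu\in P_{j_h}$. So Theorem
\ref{thm:main} applies.

(b) Suppose that $v^\star<c^\star$ and take $(\x,\z)\in K$. For each $h$,
replace $x_{j_h}$ by
$$
\pm\Big(x_{j_h}^2+\sum_{j\in N_h}(z_j-x_j^2)\Big)^{1/2},
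$$
with the minus sign if the numbers in (b) are nonnegative and the plus sign
otherwise. Then reset $z_j=x_j^2$ for all $j$. No term $a_{ij}x_j$,
$i\in M_0$, increases. Each sum $\sum_{j\in N_h}z_j$ is preserved, and weight
is only transferred to $z_{j_h}$, which has the smallest objective coefficient
in its class. So no slack decreases and the new point lies in $K$, contrary to
Proposition \ref{prop:K}(iii).
\end{proof}

\subsection{The case $|H|=1$}
Now let $\mathbf{A}^i=\xi_i\mathbf{I}$ for all $i\in M$, which covers ball,
reverse ball and linear constraints. Take a single class, with $j_1=1$. Let
$T$ be the polyhedron of triples $(\bmu,\x,w)$ with $\bmu\geq\mathbf{0}$ and
\begin{subequations}
\label{eq:T}
\begin{align}
\nu_1(\bmu)=0,\quad (D_{jj}-d_1^*)x_j+\beta_j(\bmu)=0
 &\qquad j\in N \label{eq:Ta}\\
\xi_iw+2\mathbf{a}_i^\top\x\leq b_i &\qquad i\in M. \label{eq:Tb}
\end{align}
\end{subequations}
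Call a pair $I\subseteq M$ {\em regular} if the two vectors $(\xi_i,a_{i1})$,
$i\in I$, are linearly independent. Let $T_I$ be the part of $T$ where
(\ref{eq:Tb}) holds with equality for both $i\in I$.
\begin{prop}
\label{prop:pairs}
If $\|\x\|^2\geq w$ on $T_I$ for every regular pair $I$, then the Shor
relaxation is exact.
\end{prop}
\begin{proof}
Suppose that $v^\star<c^\star$, and take $(\bmu,\x,\z)$ from the proof of
Theorem \ref{thm:main}. Then $\nu_j(\bmu)=D_{jj}-d_1^*$, so (\ref{eq:Ta})
holds. If $z_j>x_j^2$ for some $j\neq1$, then $D_{jj}=d_1^*$, and the excess
can be moved to $z_1$ without changing any slack. So we may assume that
$z_j=x_j^2$ for $j\neq1$, and $z_1>x_1^2$.

Let $(x_1,z_1)$ vary, with everything else fixed. This preserves
(\ref{eq:Ta}). In this plane, let $Q$ be the polyhedron defined by
$r_i\geq0$, $i\in M$, and let $Q_0=Q\cap\{r_0\geq0\}$. The convex set $Q_0$
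has a point above the parabola $z_1=x_1^2$ and, by Proposition
\ref{prop:K}(iii), none on it. So it lies entirely above the parabola. It is
therefore a slice of $K$, and is compact.

It follows that the maximizers of $r_0$ over $Q$ form a nonempty bounded face
contained in $Q_0$. This face contains a vertex of $Q$, at which the
constraints of a regular pair $I$ are active. With $w=\sum_jz_j$, the vertex
gives a point of $T_I$ where $w-\|\x\|^2=z_1-x_1^2>0$, a contradiction.
\end{proof}
This gives Proposition 4.4 of \cite{Locatelli}, and shows that pairs which are
not regular can be skipped instead of perturbed. Since $T_I\subseteq T$,
exactness also follows if $T$ is empty, or if $\|\x\|^2\geq w$ on $T$. These
are the conditions of Propositions 4.2 and 4.3 of that paper.

\section{A further exactness condition}
\label{sec:further}
The procedures given in \cite{Locatelli} for two and three constraints, and
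its final enumeration of active sets, also use the equations
\begin{equation}
\label{eq:compl}
\mu_i\,r_i(\x,\z)=0,\qquad i\in M.
\end{equation}
For completeness we show that these may be added to (\ref{eq:S}). The argument
is the classical passage to the limit in a barrier method \cite{Fiacco68}.
Nothing in the previous sections depends on it.

We need a fact which is Theorem 2.1 of \cite{Locatelli}: $v^\star$ is the
minimum of $\sum_j(D_{jj}z_j+2c_jx_j)$ subject to (\ref{eq:Sd}) and
$x_j^2\leq z_j$, $j\in N$. Indeed, the substitutions $z_j=X_{jj}$ and
$\X=\x\x^\top+\mathrm{Diag}(z_1-x_1^2,\ldots,z_n-x_n^2)$ preserve feasibility
and objective values. In particular, all our exactness statements also hold
for this convex quadratic relaxation.
\begin{prop}
If $v^\star<c^\star$, then some $S_h$ contains a point which satisfies
(\ref{eq:compl}) and has $z_k>x_k^2$ for some $k\in N_h$.
\end{prop}
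\begin{proof}
Construct $(\bmu,\x,\z)$ as in Theorem \ref{thm:main} for a sequence of levels
$b_0$ decreasing to $v^\star$. All the points $(\x,\z)$ lie in the compact set
$K$ of the first level, and $0<\mu_ir_i=r_0\leq b_0-v^\star\to0$. Put
$\bar z_j=\bar X_{jj}$ and $\mu_0=1$. By (\ref{eq:mu}) and (\ref{eq:Sc}),
\begin{align*}
(m+1)\,r_0(\x,\z)-\sum_{i\in M_0}\mu_i\,r_i(\bar{\x},\bar{\z})
&=\sum_{j\in N}\big[\nu_j(\bmu)(\bar z_j-z_j)
   +2\beta_j(\bmu)(\bar x_j-x_j)\big]\\
&=\sum_{j\in N}\nu_j(\bmu)\big[\bar z_j-\bar x_j^2+(\bar x_j-x_j)^2\big]
 \ \geq\ 0.
\end{align*}
The slacks $r_i(\bar{\x},\bar{\z})$, $i\in M$, are positive constants and the
terms with index $0$ are bounded, so the vectors $\bmu$ are bounded. Any limit
point of the sequence satisfies (\ref{eq:Sb})--(\ref{eq:Se}) and
(\ref{eq:compl}). By Proposition \ref{prop:K}(iii) it has $z_k>x_k^2$ for some
$k$, and (\ref{eq:Sa}) follows for the class of $k$ as in Theorem
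\ref{thm:main}.
\end{proof}

\section{Conclusion}
The primal-dual exactness condition of \cite{Locatelli} can be proved, under
its original hypotheses, without the KKT theorem. When the relaxation has a
gap, any level inside the gap has a center, and this center solves one of the
primal-dual systems with the explicit multipliers (\ref{eq:mu}). No uniqueness
or genericity of the data is needed. The solution so obtained has all its
multipliers $\mu_i$ positive and all the constraints (\ref{eq:Sd}) slack. We
leave open whether this additional information leads to exactness tests which
are easier to check when there are several classes.

\end{document}
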